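# On the Rate of Convergence of Exchange Algorithms for Convex SIP Problems with Immobile Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex Semi-Infinite Programming (SIP) problems with a compact domain, a one-dimensional index set and analytic constraints. We ask how immobile indices affect an exchange algorithm, which only adds points to a grid, starting from a grid that contains the end points of the index set.

If each step adds a maximizer of the constraint function on every interval of violation, the optimal values converge linearly. This needs no constraint qualification, uniqueness, strict complementarity or second order condition.

If each step adds only a most violated index, reaching violation $\varepsilon$ can take on the order of $\ln^{q_1+\dots+q_p}(1/\varepsilon)$ steps, where the $q_i$ are the immobility orders. We prove this for $q_1=1$ and $p\ge3$, and for $p=2$ and $q_1=q_2=1$. For a unique solution with finitely many active indices, all interior, and with lexicographic tie-breaking, we also prove an upper bound whose exponent does not depend on the number of variables. The two exponents agree when all orders equal one. Otherwise they differ by the number of higher orders.

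**Keywords:** Convex Semi-Infinite Programming, exchange algorithm, discretization, linear convergence, immobile index, immobility order.

## 1 Introduction

When a convex SIP problem violates the Slater condition, it may happen that no finite set of its constraints gives the right optimal value. For one-dimensional index sets, (Kostyukova, Tchemisova and Yermalinskaya, 2008) trace this to the *immobile indices*, at which the constraint is active for all feasible points. They find these indices and their *immobility orders* by the DIO algorithm. They then recover an exact finite problem by imposing conditions on derivatives of the constraint function there.

Exchange algorithms (Kelley, 1960; Blankenship and Falk, 1976) use no such derivatives. They solve the problem on a finite grid, add violated indices to the grid, and repeat. We ask how many steps they lose by ignoring the immobile indices, and how the loss depends on the immobility orders.

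The rates known to us are of two kinds.

1) Rates that are polynomial in $1/\varepsilon$. See (Still, 2001) for prescribed grids, (Lan, 2022, Proposition 1) for Kelley's method, and (Oustry and Cerulli, 2023) for strongly convex objectives.

2) Linear rates under nondegeneracy. The closest work is (Flinth, de Gournay and Weiss, 2021). It treats the dual of total variation minimization, with an index set of any dimension, and adds all violated local maximizers. It proves eventual linear convergence for a strongly convex objective, a unique sparse multiplier, and nondegenerate active indices that all carry mass. See (Pieper and Walter, 2021) for a single-point method under similar conditions.

Even for regular problems the rate need not be better than linear (Seidel and Küfer, 2019, Example 2.1).

For analytic constraints and a one-dimensional index set, we compare two rules.

- *Full exchange* adds a point in every interval of violation. Its optimal values always converge linearly (Theorem 3.4), so none of the conditions in 2) is needed. For constraints that are polynomial in the index and satisfy the Slater condition, the bound is global and explicit (Corollary 3.6).
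- *Single exchange* adds only a most violated index. Here each unit of immobility order can cost a factor $\ln(1/\varepsilon)$ (Theorem 4.2, for the lists of orders stated there). For a unique solution with finitely many interior active indices and lexicographic tie-breaking, Theorem 4.1 gives a nearly matching upper bound.

Section 2 fixes the problem and the notation. Section 3 treats full exchange. Section 4 treats single exchange and ends with an example in three variables. Section 5 lists what remains open.

## 2 Immobile indices and discretized problems

Let $T\subset\mathbb R$ be a finite union of disjoint compact intervals of positive length. Our problem is

$$c(x)\longrightarrow\min,\qquad\text{s.t. } x\in Q,\quad f(x,t)\le0\quad\forall t\in T. \tag{2.1}$$

Denote its feasible set by $X$, its optimal set by $X^0$ and its optimal value by $c^*$. The following assumption holds throughout.

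**Assumption 1.** The set $Q\subset\mathbb R^n$ is compact and is defined by finitely many convex real analytic inequalities. The function $c:\mathbb R^n\to\mathbb R$ is convex. The function $f$ is real analytic on $\mathbb R^n\times T'$ for some open $T'\supset T$, and $f(\cdot,t)$ is convex for $t\in T$. Finally, $X\ne\emptyset$.

Write $f^{(s)}=\partial^sf/\partial t^s$ and $v(x)=\max_{t\in T}f(x,t)$. Let $M$ be a Lipschitz constant of $f$ in $t$ on $Q\times T$, and let $|T|$ be the diameter of $T$. Let $\rho(x,t)+1$ be the order of vanishing of $f(x,\cdot)$ at $t$.

**Definition 2.1** (Kostyukova et al., 2008). The immobility order of $t\in T$ is $q(t)=\min_{x\in X}\rho(x,t)$. The index $t$ is immobile if $q(t)\ge0$.

Both algorithms start from a finite grid $S_1\subset T$ containing the end points of the intervals of $T$. At step $k$ they find an optimal solution $x^k$ of

$$c(x)\longrightarrow\min,\qquad\text{s.t. } x\in Q,\quad f(x,t)\le0\quad\forall t\in S_k. \tag{2.2}$$

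If $v_k:=v(x^k)\le0$, they stop. Otherwise they choose a larger finite grid $S_{k+1}$. Thus $c(x^k)$ is nondecreasing and at most $c^*$. Put

$$N(\varepsilon)=\min\{k:\ v_k\le\varepsilon\}.$$

Throughout, $0<\varepsilon<1/2$, and implied constants do not depend on $\varepsilon$.

Besides Helly's theorem, we use two standard facts.

**(M)** If the maximum of finitely many continuous convex functions exceeds $\delta$ on a compact convex set, then so does some convex combination of them. This follows from the minimax theorem.

**(L)** If $g,h\ge0$ are continuous subanalytic functions on a compact subanalytic set and $h$ vanishes wherever $g$ does, then $h^s\le Cg$ for some $s,C>0$. This is the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4).

Distance functions of compact subanalytic sets are subanalytic, and so are maxima of analytic functions over compact intervals. Hence (L) gives

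$$\operatorname{dist}(x,X)^s\le C\max\{v(x),0\},\qquad x\in Q. \tag{2.3}$$

## 3 The full exchange algorithm

### 3.1 Description of the FE algorithm

Call a connected component of $\{t\in T: f(x^k,t)>0\}$ a *violation interval* of step $k$. Since $S_k$ contains the end points of $T$, a violation interval has the form $(a,b)$ with $f(x^k,a)=f(x^k,b)=0$.

In the FE algorithm, $x^k$ is any optimal solution of (2.2). The grid $S_{k+1}\supset S_k$ contains a maximizer of $f(x^k,\cdot)$ on each violation interval. Further points may be added, so the rule of adding all violated local maximizers is a special case.

### 3.2 Justification of the linear rate

Inequalities of the following type are well known for analytic families; see (Roytwarf and Yomdin, 1997). We include a proof.

**Lemma 3.1.** *There is $\Lambda\ge2$ such that, for all $x\in Q$ and all intervals $[a,b]\subset T$,*

$$\max_{[a,b]}|f^{(1)}(x,\cdot)|\le\frac{\Lambda}{b-a}\max_{[a,b]}|f(x,\cdot)|. \tag{3.1}$$

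*Moreover, the number of violation intervals of a step is bounded by a constant of the problem.*

**Proof.** The ring of analytic germs is Noetherian. Hence, near each point of $Q\times T$, there is an identity $f^{(s)}=\sum_{j<s}h_jf^{(j)}$ with $s\ge1$ and analytic $h_j$. By compactness, there are $H$ and $\lambda_0\le1$ with the following property. On each segment $\{x\}\times[a,a+\lambda]\subset Q\times T$ with $\lambda\le\lambda_0$, one of finitely many such identities holds, with $|h_j|\le H$.

Put $G(u)=f(x,a+\lambda u)$ and use the maximum norm on $[0,1]$. Then

$$\|G^{(s)}\|\le H\lambda\sum_{j<s}\|G^{(j)}\|. \tag{3.2}$$

Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give

$$\sum_{j\le s}\|G^{(j)}\|\le C_s\big(\|G\|+\|G^{(s)}\|\big).$$

Decrease $\lambda_0$ so that $H\lambda_0C_s\le1/2$ and $H\lambda_0s<1$ for all the identities. Then $\|G'\|\le2C_s\|G\|$, which is (3.1) for $b-a\le\lambda_0$. For a longer interval, divide it into pieces with lengths in $[\lambda_0/2,\lambda_0]$. This multiplies the constant by at most $2|T|/\lambda_0$.

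If $G$ has $s$ zeros, Rolle's theorem gives $\|G^{(j)}\|\le\|G^{(s)}\|$ for $j<s$, and (3.2) forces $G\equiv0$. So on each interval of $T$, the function $f(x,\cdot)$ either vanishes identically or has a uniformly bounded number of zeros. □

For $\delta>0$ put

$$\mathcal L(\delta)=1+2\Lambda\ln\big(1+M|T|/\delta\big).$$

**Lemma 3.2.** *For each $\tau\in T$, at most $\mathcal L(\delta)$ steps of the FE algorithm satisfy $f(x^k,\tau)>\delta$.*

**Proof.** Consider such a step. Then $\tau\notin S_k$. Let $\alpha_k$ and $\beta_k$ be the distances from $\tau$ to the nearest points of $S_k$ on its left and on its right. Both are at least $\delta/M$, and neither increases with $k$.

Let $(a,b)$ be the violation interval containing $\tau$, and let $t$ be the maximizer added in it. The function $f(x^k,\cdot)$ falls from its maximum at $t$ to zero at $a$ and at $b$. So (3.1) gives

$$t-a\ge(b-a)/\Lambda,\qquad b-t\ge(b-a)/\Lambda.$$

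If $t=\tau$, no later iterate violates the constraint at $\tau$. If $t>\tau$, then

$$\beta_{k+1}\le(b-\tau)-(b-t)\le(1-1/\Lambda)(b-\tau)\le(1-1/\Lambda)\beta_k.$$

If $t<\tau$, the same estimate holds for $\alpha_{k+1}$. At the $N$-th such step we therefore have

$$(\delta/M)^2\le\alpha_k\beta_k\le(1-1/\Lambda)^{N-1}|T|^2,$$

so $N\le\mathcal L(\delta)$. □

The bound does not depend on $\tau$. We may therefore apply it at the indices supplied by Helly's theorem, whose use in SIP goes back to (Levin, 1969), although these indices are unknown and vary with the accuracy.

**Proposition 3.3.** *Let $K\subset Q$ be a compact convex set on which $v>\delta>0$. Then $x^k\in K$ for at most $(n+1)\mathcal L(\delta)$ steps of the FE algorithm. If $f$ is a polynomial of degree at most $d\ge1$ in $t$, one may take $\Lambda=2d^2$ and replace $n$ by $\min\{n,d\}$.*

**Proof.** The compact convex sets $\{x\in K:f(x,\tau)\le\delta\}$, $\tau\in T$, have no common point. By Helly's theorem, there are $\tau_0,\dots,\tau_n\in T$ with $\max_jf(x,\tau_j)>\delta$ on $K$. Apply Lemma 3.2 to each $\tau_j$.

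In the polynomial case, (3.1) with $\Lambda=2d^2$ is Markov's inequality. By (M), there are convex weights $\lambda_j$ with $\sum_j\lambda_jf(x,\tau_j)>\delta$ on $K$. This sum depends on the weights only through the point $\sum_j\lambda_j(\tau_j,\dots,\tau_j^d)\in\mathbb R^d$. By Carathéodory's theorem, $d+1$ of the $\tau_j$ suffice. □

**Theorem 3.4.** *Under Assumption 1, there are $C>0$ and $\theta\in(0,1)$ such that every run of the FE algorithm has the following properties.*

*(a) $0\le c^*-c(x^k)\le C\theta^k$ for all $k$.*

*(b) $\operatorname{dist}(x^k,\operatorname{aff}X)\le\varepsilon$ for all but at most $C\ln(1/\varepsilon)$ steps.*

*(c) If $c$ is analytic, then (b) also holds with $X^0$ in place of $X$.*

**Proof.** Combining (2.3) with Proposition 3.3 gives the following statement.

$(*)$ A compact convex subset of $Q$ at distance at least $\varepsilon$ from $X$ contains $x^k$ for only $O(\ln(1/\varepsilon))$ steps, uniformly in the subset.

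(a) Let $M_c>0$ be a Lipschitz constant of $c$ on $Q$. Apply $(*)$ to $\{x\in Q:c(x)\le c^*-M_c\varepsilon\}$. Since $c(x^k)$ is nondecreasing, $c^*-c(x^k)<M_c\varepsilon$ as soon as $k$ exceeds a fixed multiple of $\ln(1/\varepsilon)$. This is (a).

(b) Describe $\operatorname{aff}X$ by at most $n$ affine equations $l_j(x)=0$ with orthonormal gradients. A point of $Q$ at distance more than $\varepsilon$ from $\operatorname{aff}X$ lies in one of the sets $\{x\in Q:\pm l_j(x)\ge\varepsilon/\sqrt n\}$. Apply $(*)$ to each of these sets, with $\varepsilon/\sqrt n$ in place of $\varepsilon$.

(c) All iterates lie in $Q^0=\{x\in Q:c(x)\le c^*\}$, which satisfies the conditions imposed on $Q$. Replacing $Q$ by $Q^0$ replaces $X$ by $X^0$ and leaves the run valid. Now use (b). □

### 3.3 Consequences and remarks

The FE algorithm enforces the derivative equalities found by the DIO algorithm, although it never computes them.

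**Corollary 3.5.** *Let $t$ be immobile and let $0\le s\le q(t)$. Then $|f^{(s)}(x^k,t)|\le\varepsilon$ for all but $O(\ln(1/\varepsilon))$ steps of the FE algorithm.*

**Proof.** The analytic function $f^{(s)}(\cdot,t)$ vanishes on the convex set $X$, hence on $\operatorname{aff}X$. It is Lipschitz on bounded sets, so Theorem 3.4(b) applies. □

**Corollary 3.6.** *Let $f$ be a polynomial of degree at most $d\ge1$ in $t$. Suppose that $\hat x\in Q$ satisfies $v(\hat x)\le-\sigma<0$, and let $\Delta>c(\hat x)-c^*$. Then the FE algorithm has $c^*-c(x^k)<\varepsilon$ whenever*

$$k>\big(\min\{n,d\}+1\big)\Big(1+4d^2\ln\Big(1+\frac{M|T|\Delta}{\sigma\varepsilon}\Big)\Big).$$

**Proof.** Put $\delta=\sigma\varepsilon/\Delta$. If $x\in Q$ and $v(x)\le\delta$, then $(\sigma x+\delta\hat x)/(\sigma+\delta)$ is feasible. By convexity,

$$c(x)\ge c^*-\delta\,(c(\hat x)-c^*)/\sigma>c^*-\varepsilon.$$

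So Proposition 3.3 applies to $K=\{x\in Q:c(x)\le c^*-\varepsilon\}$, and the monotonicity of $c(x^k)$ finishes the proof. □

**Remark 3.1.** Suppose that $X$ is a single point, or that $c$ is analytic and $X^0$ is a single point. Since $v$ is Lipschitz on $Q$, Theorem 3.4 gives $N(\varepsilon)=O(\ln(1/\varepsilon))$. If one point is added per violation interval, Lemma 3.1 shows that the final grid also has $O(\ln(1/\varepsilon))$ points.

## 4 The single exchange algorithm

In the SE algorithm, $x^k$ is the lexicographically smallest optimal solution of (2.2). The new grid is $S_{k+1}=S_k\cup\{t_k\}$, where $t_k$ maximizes $f(x^k,\cdot)$ on $T$. We call $t_k$ a *cut*. Since $f(x^k,t_j)\le0$ for $j<k$,

$$|t_k-t_j|\ge v_k/M,\qquad j<k. \tag{4.1}$$

### 4.1 An upper bound

**Assumption 2.** Problem (2.1) has a unique optimal solution $x^0$. The set $\{t\in T:f(x^0,t)=0\}$ consists of finitely many points $t_1^0,\dots,t_p^0$, all interior to $T$.

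The numbers $\rho_i=\rho(x^0,t_i^0)$ are then finite and odd. They are the immobility orders obtained when Definition 2.1 is applied to $X^0$ instead of $X$. Call $i$ *simple* if $\rho_i=1$, and put

$$\kappa=\sum_{i=1}^p\rho_i+\#\{i:\rho_i>1\}.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, every run of the SE algorithm satisfies $N(\varepsilon)=O(\ln^\kappa(1/\varepsilon))$.*

**Proof.** We may assume that the run is infinite. By (4.1) and the compactness of $T$, $v_k\to0$. All limit points of the iterates are thus optimal, so $x^k\to x^0$.

Put $m_i=\rho_i+1$ and $Z=\sum_im_i$. By the Weierstrass preparation theorem, there are a neighbourhood $V$ of $x^0$, disjoint closed intervals $U_i\subset T$ around the $t_i^0$, and a constant $B$ such that for $x\in V$:

- on $U_i$ we have $f=-u_iP_i$, where $1/B\le u_i\le B$ and $P_i(x,\cdot)$ is a monic polynomial of degree $m_i$;
- $-B\le f^{(2)}\le-1/B$ on $U_i$ if $i$ is simple;
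- $f(x,t)<0$ for $t\in T$ outside the interiors of the $U_i$.

Choose $k_0$ with $x^k\in V$ for $k\ge k_0$. A *window* is a set $W=\{a,\dots,b\}$ of consecutive steps with $k_0\le a\le b<N(\varepsilon)$. For $k\in W$ let

$$A_k(a)=\{j:\ a\le j<k,\ f(x^k,t_j)=0\}.$$

At most $m_i$ of these cuts lie in $U_i$. Define the *weight* $\omega_k(a)$ as follows. Each non-simple $i$ contributes the number of these cuts in $U_i$. Each simple $i$ contributes $1$ if $U_i$ contains such a cut, and $0$ otherwise. Then $\omega_k(a)\le\kappa$.

1\) *For each $k\in W$ with $k>a$, there is $j(k)\in A_k(a)$ such that*

$$|f(x^l,t_{j(k)})|\le Zv_l,\qquad a\le l<k. \tag{4.2}$$

Order points first by the value of $c$ and then lexicographically. For $l<k$, the point $x^l$ strictly precedes $x^k$. By convexity, so does every point $z$ of $H=\operatorname{conv}\{x^a,\dots,x^{k-1}\}$, and so does every point of the segment $[z,x^k)$.

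Each $z\in H$ lies in $Q$ and satisfies the constraints indexed by $S_a$. Suppose that it also satisfied $f(z,t_j)\le0$ for all $j\in A_k(a)$. Then the points of $[z,x^k)$ near $x^k$ would be feasible in (2.2), contrary to the choice of $x^k$.

So $A_k(a)\ne\emptyset$, and (M) gives convex weights with $\sum_{j\in A_k(a)}\lambda_jf(\cdot,t_j)>0$ on $H$. Let $j(k)$ carry the largest weight, which is at least $1/Z$. Since $f(x^l,\cdot)\le v_l$, inequality (4.2) follows.

2\) *Marked steps.* For each $k\in W$ with $k>a$, let $U_i$ be the interval containing $t_{j(k)}$. If $i$ is not simple, mark the step $j(k)$. If $i$ is simple, mark all steps $l$ with $a\le l<k$ and $t_l\in U_i$. We claim that at most $R=O(\ln(1/\varepsilon))$ steps are marked, uniformly in $W$.

Let $i$ be simple. Take the largest $k$ with $t_{j(k)}\in U_i$, and put $\tau=t_{j(k)}$. Consider a marked step $l$ with $t_l\in U_i$. We have $f^{(1)}(x^l,t_l)=0$, so (4.2) and the bounds on $f^{(2)}$ give

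$$(t_l-\tau)^2\le2B(Z+1)v_l,\qquad (t_l-t_{l'})^2\ge2v_l/B$$

for every earlier cut $t_{l'}\in U_i$. Hence, for each $u>0$, only a bounded number of these steps have $v_l\in(u,2u]$. The values $v_l$ are bounded above and exceed $\varepsilon$, which proves the claim for $U_i$.

Let $i$ be non-simple, and put $m=m_i$. Let $j_1<\dots<j_s$ be the marked steps with cuts in $U_i$, and put

$$\tau_\alpha=t_{j_\alpha},\qquad Y_\alpha=-P_i(x^{j_\alpha},\cdot)/v_{j_\alpha}.$$

By feasibility and (4.2),

$$Y_\alpha(\tau_\alpha)\ge1/B,\qquad Y_\alpha(\tau_\beta)\le0\quad(\beta<\alpha),\qquad|Y_\alpha(\tau_\beta)|\le BZ\quad(\beta\ge\alpha). \tag{4.3}$$

For $\alpha\le s-m$, let $\Delta_\alpha$ be the largest absolute value of a Vandermonde determinant of $m+1$ points among $\tau_\alpha,\dots,\tau_s$. This sequence is nonincreasing and bounded above. By (4.1), it is at least $(\varepsilon/M)^{m(m+1)/2}$. So the numbers $1,\dots,s-m$ split into $O(\ln(1/\varepsilon))$ consecutive groups, on each of which $\Delta_\alpha$ varies by a factor of at most $2$.

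Fix a group. Take nodes $z_0,\dots,z_m$ that attain $\Delta_\alpha$ for its last element, and let $E_0,\dots,E_m$ be their Lagrange polynomials. Each $E_\nu(\tau_\alpha)$ is a ratio of Vandermonde determinants, so $|E_\nu(\tau_\alpha)|\le2$ on the group. For $\beta<\alpha$ in the group, interpolating $Y_\alpha$ at these nodes and using (4.3) gives

$$1/B\le Y_\alpha(\tau_\alpha)-Y_\alpha(\tau_\beta)\le BZ\sum_\nu|E_\nu(\tau_\alpha)-E_\nu(\tau_\beta)|.$$

The vectors $(E_\nu(\tau_\alpha))_\nu$ are thus uniformly separated in $[-2,2]^{m+1}$. Each group has bounded size, and the claim follows.

3\) *Induction on the weight.* Let $\Gamma(h)$ be the largest size of a window in which all weights $\omega_k(a)$ are at most $h$. By 1), $\Gamma(0)\le1$.

Let $h\ge1$, and delete the marked steps from such a window. At most $R+1$ windows $\{a',\dots,b'\}$ remain. Let $k>a$ belong to one of them, with $t_{j(k)}\in U_i$. The step $j(k)$ is marked, so it is missing from $A_k(a')$. If $i$ is simple, then $A_k(a')$ has no cut in $U_i$ at all. In both cases $\omega_k(a')\le h-1$, and this inequality is trivial for $k=a$. Therefore

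$$\Gamma(h)\le R+(R+1)\Gamma(h-1),\qquad\text{and so}\qquad\Gamma(h)\le2(R+1)^h-1.$$

Finally, $N(\varepsilon)\le k_0+\Gamma(\kappa)$. □

### 4.2 A lower bound

**Theorem 4.2.** *Let $q_1=1$ and let $q_2,\dots,q_p$ be odd positive integers, where either $p\ge3$, or $p=2$ and $q_2=1$. There are a problem (2.1) satisfying Assumptions 1 and 2 and an initial grid with the following properties.*

*(a) The function $c$ is of class $C^\infty$. The function $f$ is affine in $x$ and is a polynomial on each interval of $T$.*

*(b) There are exactly $p$ active indices at the solution. All are immobile, and $q(t_i^0)=\rho_i=q_i$.*

*(c) At every step of the SE algorithm, both the solution of (2.2) and the most violated index are unique, and*

$$N(\varepsilon)\ge C^{-1}\ln^{q_1+\dots+q_p}(1/\varepsilon)$$

*for some $C>0$ and all small $\varepsilon$.*

The first index will act as a clock. Between two of its cuts, the other indices run through a counter with $q_2+\dots+q_p$ digits. We prescribe the iterates first and then fit an objective to them, using the following smooth version of the interpolation in (Afriat, 1967).

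Define the regularized maximum by $\operatorname{smax}(u)=\mathbb E\max_j(u_j+\zeta_j)$, where the $\zeta_j$ are independent and have an even $C^\infty$ density supported in $[-\frac12,\frac12]$. This function is $C^\infty$, convex, nondecreasing, and at least $\max_ju_j$. It equals $u_k$ if $u_k\ge u_j+1$ for all $j\ne k$.

**Lemma 4.3.** *Let $y^1,\dots,y^N$ be points and $g_1,\dots,g_N$ affine functions with $g_k(y^k)=0$ and $g_k(y^j)>0$ for $j<k$. Then there is a convex $C^\infty$ function $G$ such that, for each $k$, $y^k$ is the unique minimizer of $G$ on $\{g_k\le0\}$.*

**Proof.** Choose $\mu>0$ with $\mu\|y^j-y^k\|^2<g_k(y^j)$ for all $j<k$. Put

$$\varphi_k(y)=c_k+A_k\big(\mu\|y-y^k\|^2-g_k(y)\big).$$

For $k=1,2,\dots$ in turn, first choose $c_k\ge\varphi_j(y^k)+1$ for all $j<k$. Then choose $A_k>0$ so large that $\varphi_k(y^j)\le c_j-1$ for all $j<k$. The function $G=\operatorname{smax}(\varphi_1,\dots,\varphi_N)$ satisfies $G(y^k)=c_k$. On $\{g_k\le0\}$ it satisfies $G(y)\ge c_k+A_k\mu\|y-y^k\|^2$. □

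**Proof of Theorem 4.2.**

1\) *The constraints.* Put $m_i=q_i+1$, $m=\max_im_i$ and $T=\bigcup_{i=1}^p[4i-1,4i+1]$. The variables are $x=(\xi,y)$, where $y=(y_{ij})$ for $2\le i\le p$ and $0\le j<m_i$. For $|\tau|\le1$ define

$$f(x,4+\tau)=\xi\tau-\tau^2,\qquad f(x,4i+\tau)=-\tau^{m_i}-\sum_{j<m_i}y_{ij}\tau^j\quad(i\ge2).$$

Let $Q=\{(\xi,y):\|y\|^{2m}\le\xi\le1\}$. The first constraint forces $\xi=0$, so $X=\{0\}$. This gives (b), whatever the objective is.

Let $r_e=2^{-e}$, and let $S_1$ consist of the end points of $T$ and the point $4+r_{e_0}$. Here $e_0$ is so large that all the estimates below hold for $e\ge e_0$. The run will consist of *epochs* $e=e_0,e_0+1,\dots$. During epoch $e$, the grid points in $[3,5]$ impose on $Q$ exactly the constraint $\xi\le r_e$, and every iterate will have $\xi=r_e$.

Fix $e$ and write $r=r_e$. We specify $y$ through monic polynomials $\pi_i$ of degree $m_i$ by requiring

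$$f(x,4i+r^{1/m_i}\sigma)=-r\,\pi_i(\sigma),\qquad i\ge2.$$

All roots of the $\pi_i$ will lie in $\{0\}\cup J$, where $J=(1,2^{1/m})$, and all cuts of the epoch other than the last will have $\sigma\in J$. Then $\|y\|=O(r^{1/m})$, so $(r,y)\in Q$. The constraints at the end points of $T$ hold. So do those at the cuts of earlier epochs, which have $\sigma\ge2^{1/m}$.

2\) *The counter.* Introduce *levels* $1,\dots,D$, where $D=q_2+\dots+q_p$. Each $i\ge2$ owns $(q_i-1)/2$ *pairs* of consecutive levels and one *single* level. Number all pairs before all singles. If there are pairs, then $p\ge3$, and we arrange that the last pair and the first single have different owners. Call pairs and singles *blocks*. Give the blocks distinct base points in $J$, independent of $e$.

Put

$$\gamma=2(2m)^{D-1},\qquad L=\lfloor e/(8m\gamma)\rfloor,\qquad\eta=3^{-L},\qquad w_D=\eta^2,\qquad w_{\ell-1}=w_\ell^{2m}.$$

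Thus $w_1=\eta^\gamma$. Each level $\ell$ has a direction $s_\ell$, an *anchor* $a_\ell$ and a *far end* $b_\ell$. Let $I_\ell$ be the open interval between $a_\ell$ and $b_\ell$.

- For a single, or the first level of a pair, $s_\ell=1$ and initially $a_\ell$ is the base point.
- For the second level of a pair, $s_\ell=-1$ and initially $a_\ell$ is the base point plus $w_\ell/\eta$.

Initially $b_\ell=a_\ell+s_\ell w_\ell$. To *reset* level $\ell$ is to replace $(a_\ell,b_\ell)$ by $(b_\ell,b_\ell+s_\ell w_\ell)$.

Define words by taking $\mathcal W_{D+1}$ empty and $\mathcal W_\ell=(\mathcal W_{\ell+1}\,\ell)^L$. The word $\mathcal W_1\,0$ lists the levels of the steps of the epoch. A step of level $\ell\ge1$ will produce a cut in the middle third of $I_\ell$. This cut becomes the new anchor $a_\ell$, and all levels greater than $\ell$ are reset. The final step, of level $0$, will produce the cut $4+r/2$.

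An epoch has between $L^D$ and $(L+1)^D=o(1/\eta)$ steps. Hence the points of level $\ell$ move by $o(w_\ell/\eta)$ in total, and every block stays within $o(1)$ of its base point. In a pair $(\ell-1,\ell)$, the two intervals stay at distance at least $w_\ell/(2\eta)$, and the anchors stay at distance at most $w_\ell/\eta$. At a step of level $\ell\ge1$ we have $\eta w_\ell\le|I_\ell|\le w_\ell$.

Anchors move only in the directions $s_\ell$. So no earlier cut of the owner lies in any $I_\ell$, or strictly between the two anchors of a pair.

3\) *The iterates.* At a step of level $\ell$, assign the following roots to the polynomials of the respective owners:

- (R1) $a_l$ and $a_{l+1}$, for each pair $(l,l+1)$ with $l+1<\ell$;
- (R2) $a_l$ and $b_l$, for each remaining level $l$ with $1\le l\le\ell$;
- (R3) a double root at $a_{\ell+1}$, if $\ell<D$.

Place all remaining roots at $0$.

We check that the degrees suffice. The owner $i$ has $m_i/2$ blocks. Each block receives $0$ or $2$ roots, except that a pair containing $\ell$ receives $4$. In that case the single of the same owner receives none, by our numbering. So $\pi_i$ is assigned an even number of roots, at most $m_i$.

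The $\pi_i$ are negative exactly on the open intervals bounded by the roots in (R1) and (R2). Hence the iterate satisfies all earlier cuts. Moreover, for each level $l$,

$$\text{its owner's polynomial vanishes at }a_l\text{ if }l\le\ell+1,\text{ and is negative on }I_l\text{ if }l\le\ell. \tag{4.4}$$

Let $\ell\ge1$, and let $\pi$ be the polynomial of its owner. All roots of $\pi$ other than $a_\ell$ and $b_\ell$ are at distance at least $w_\ell/(2\eta)$ from $I_\ell$. At the midpoint of $I_\ell$, therefore,

$$-\pi\ge(\eta w_\ell/2)^m\ge2^{-m}w_\ell^{2m}.$$

Every other interval of negativity has length at most $w_{\ell-1}/\eta$. On it, the polynomial concerned has absolute value at most $2^m(w_{\ell-1}/\eta)^2\le2^mw_\ell^{4m-2}$, which is smaller because $m\ge2$. The violation on $[3,5]$ is $r^2/4$. This is also smaller than the violation on $I_\ell$, since

$$r\,2^{-m}w_1^{2m}\ge r\,2^{-m}3^{-e/4}>r^2.$$

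So the largest violation occurs in $I_\ell$.

On $I_\ell$ the function $\pi'/\pi$ is strictly decreasing, so the maximizer is unique. Outside the middle third of $I_\ell$ we have

$$\Big|\frac1{\sigma-a_\ell}+\frac1{\sigma-b_\ell}\Big|\ge\frac3{2w_\ell},$$

while the other terms of $\pi'/\pi$ total at most $2m\eta/w_\ell$ in absolute value. Thus the cut lies in the middle third, as required.

At the step of level $0$, all $\pi_i$ are nonnegative. The unique most violated index is then $4+r/2$, and the next epoch begins.

4\) *Separation from earlier iterates.* Let $y^1,y^2,\dots$ be the iterates of the epoch, and let step $k$ have level $\ell$. Consider the levels $l\le\min\{\ell+1,D\}$ whose current anchor is a cut. For each of them, let $F_l(y)$ be the constraint function at that cut. It is affine in $y$, and $F_l(y^k)=0$ by (4.4).

Given $j<k$, let $l^*$ be the smallest level among the steps $j,\dots,k-1$. If $\ell<D$, then step $k-1$ has level $\ell+1$. So in all cases $l^*\le\min\{\ell+1,D\}$.

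During the steps $j,\dots,k-1$, level $l^*$ receives a cut and is not reset. Its anchor at step $k$ is thus a cut, and it lies in the interval $I_{l^*}$ of step $j$. The anchors of smaller levels do not move. Since step $j$ has level at least $l^*$, (4.4) gives

$$F_{l^*}(y^j)>0,\qquad F_l(y^j)=0\quad(l<l^*).$$

Put $g_k=\sum_l\lambda^lF_l$ with $\lambda>0$ small, and $g_1=0$. Then $g_k(y^k)=0$ and $g_k(y^j)>0$ for all $j<k$. Also, $g_k\le0$ at every point satisfying the current cuts. Let $G_e$ be the function given by Lemma 4.3.

5\) *The objective.* Choose $B_e$ with $|G_e|+1\le B_e$ on the unit ball. Put $u_e=\xi/r_e-1$ and

$$h_e(x)=\operatorname{smax}\big(-2B_e,\ G_e(y)+6B_eu_e,\ -2B_e+12B_eu_e\big).$$

This function is convex and $C^\infty$. On $Q$ it equals $G_e(y)$ when $\xi=r_e$. It does not depend on $y$ when $\xi\le r_e/2$ or $\xi\ge2r_e$, because the first or the third argument then dominates.

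Choose $\delta_e>0$ so that the $C^e$ norm of $\delta_eh_e$ on the ball of radius $e$ is at most $2^{-e}$. Define

$$c(x)=-\xi+\sum_{e\ge e_0}\delta_eh_e(x).$$

Then $c$ is convex and $C^\infty$, and $\partial c/\partial\xi\le-1/2$ on $Q$.

In epoch $e$, raising $\xi$ to $r_e$ preserves feasibility in (2.2). So every solution has $\xi=r_e$, and there $c=\mathrm{const}+\delta_eG_e(y)$. At step $k$, the admissible values of $y$ include $y^k$ and lie in $\{g_k\le0\}$. Hence $(r_e,y^k)$ is the unique solution. By induction, the SE algorithm follows the prescribed run.

Every step of epoch $e$ has violation at least $4^{-e-1}$. Therefore

$$N(\varepsilon)\ge\sum_{e\ge e_0,\ 4^{-e-1}>\varepsilon}\lfloor e/(8m\gamma)\rfloor^D.$$

The right side is of order $\ln^{D+1}(1/\varepsilon)$, and $D+1=q_1+\dots+q_p$. □

**Remark 4.1.** By Theorems 4.1 and 4.2, the worst case for $p\ge2$ active indices of order one is exactly of order $\ln^p(1/\varepsilon)$. On the problems of Theorem 4.2 the FE algorithm needs only $O(\ln(1/\varepsilon))$ steps, by Remark 3.1.

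### 4.3 An example with a linear objective

The two algorithms already differ on a small linear problem. Let $x=(\xi,u,z)$, $c(x)=z-\xi$, $T=[3,5]\cup[7,9]$ and $Q=[-2,2]\times[-\frac12,2]\times[-2,2]$. For $|\tau|\le1$ put

$$f(x,4+\tau)=\tau^3\big(\xi-(1+u)\tau\big),\qquad f(x,8+\tau)=u\tau-\tau^2-z.$$

Feasibility means $\xi=0$ and $z\ge u^2/4$, so the unique solution is $x^0=0$. The index $4$ is immobile of order $3$. The index $8$ is active but not immobile. Let $S_1=\{3,\,4+\frac15,\,5,\,7,\,9\}$.

Suppose that $4+r$ is the first grid point to the right of $4$. Suppose also that $8+\alpha$ and $8+\beta$ are adjacent grid points with $\alpha<r<\beta$. Combining the three corresponding constraints shows that the unique solution of (2.2) is

$$u=\alpha+\beta,\qquad z=\alpha\beta,\qquad\xi=r(1+u).$$

The largest violation on $[7,9]$ is $(\beta-\alpha)^2/4$, attained at the midpoint of the gap. The largest violation on $[3,5]$ is $\frac{27}{256}(1+u)r^4$, attained at $4+3r/4$.

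Thus the SE algorithm passes through stages with $r_\nu=\frac15(3/4)^\nu$, and within each stage it bisects the gap containing $r_\nu$. The numbers $\alpha,\beta$ are dyadic and $r_\nu$ is not, so the strict inequalities persist. Also $0\le u\le1$, so the violation on $[3,5]$ lies between $r_\nu^4/10$ and $r_\nu^4/4$.

At the start of stage $\nu\ge1$, the gap containing $r_\nu$ is half of an interval that contained both $r_\nu$ and an earlier value $r_{\nu'}\ge4r_\nu/3$. Its length is therefore at least $r_\nu/6$. The stage cannot end until this length is at most $r_\nu^2$, and no gap shorter than $r_\nu^2/2$ is bisected. So stage $\nu$ has on the order of $\nu$ steps.

It follows that $N(\varepsilon)$ is of exact order $\ln^2(1/\varepsilon)$ for the SE algorithm. For the FE algorithm it is $O(\ln(1/\varepsilon))$, by Remark 3.1.

## 5 Discussion

Under Assumption 1, immobile indices do not destroy the linear convergence of the values in the FE algorithm. Failure of the Slater condition enters the proof only through the constants in (2.3). For the SE algorithm, the immobility orders appear in the exponent of $\ln(1/\varepsilon)$. When the Slater condition is in doubt, this is a reason to add a point in every violation interval.

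Three questions remain open.

- When some orders exceed one, Theorems 4.1 and 4.2 leave a gap of one in the exponent for each such order. The lower bound also requires an index of order one. We have not determined the exact exponent in these cases.
- The objective in Theorem 4.2 is smooth but not analytic. With an analytic objective we have exhibited only the exponent $2$.
- Lemma 3.2 uses the ordering of the real line, and we do not know what replaces it for index sets of higher dimension.
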